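# Relaxing in Finite Time: The Exact Worst Case of SOR and Its Use in Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Young's theory gives the spectral radius $\rho$ of Successive Over-Relaxation (SOR) on every positive-definite, consistently ordered matrix. Because the iteration is not normal, this does not bound the error after a given number of sweeps, and guarantees for learning the relaxation parameter have covered the gap with an assumption. How large can the gap be? We determine it exactly. In any dimension, $k$ sweeps multiply the energy norm of the error by at most
$$q\left(1-q^2+\sqrt{1-q^2+q^4}\right),\qquad q=\rho^{k/2},$$
with equality at Young's parameter for a shifted Neumann Laplacian on $k+1$ points. We also show that Young's iteration, followed by one scalar multiplication, is exactly minimax optimal among all methods built from $k$ forward sweeps. Finally, the resulting cost bound is exp-concave, and each iteration count certifies a lower bound on it at every parameter. This gives a deterministic tuning algorithm with $O(\log T)$ regret against that bound over $T$ linear systems.

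## 1 Introduction

The cost of a stationary linear solver is usually predicted from the spectral radius $\rho$ of its iteration matrix: reaching tolerance $\varepsilon$ should take about $\log(1/\varepsilon)/\log(1/\rho)$ steps. For SOR on consistently ordered matrices, Young (1971) expresses $\rho$ through the relaxation parameter $\omega$ and the spectral radius $\beta$ of the Jacobi iteration. However, this prediction concerns a fixed matrix and an unbounded number of sweeps. In a simulation the tolerance is fixed and the matrix is large.

Khodak, Chow, Balcan and Talwalkar (2024) meet this difficulty when learning $\omega$ across a sequence of systems. They assume that, by the time the solver stops, its average rate is at most $\rho+\tau(1-\rho)$ for an instance-dependent $\tau<1$, which they examine numerically. They then prove $O(T^{2/3})$ regret against the resulting cost bound.

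This raises a question about SOR itself. *How far from its asymptotic rate can SOR be after $k$ sweeps, and which matrix is the worst?* An exact answer is classical for the red-black ordering. We give one for the class of all consistent orderings, and use it to tune the solver without the assumption.

### 1.1 Core contributions

Our first results concern one linear system. We compute the largest energy norm of the $k$th power of the SOR matrix, for every $k$ and $\rho$, and exhibit a matrix attaining it. It follows that the near-asymptotic inequality always holds with $\tau=1/2$, up to a prefactor depending on the condition number, and that no smaller constant works. We then find the best worst-case error achievable by any method using $k$ forward sweeps. We also show that, in the worst case, the asymptotic rate takes over once the number of sweeps reaches the depth of the ordering.

Our remaining results concern sequences of systems. We obtain a cost bound that is nearly the smallest valid function of $\omega$ and $\beta$. Using only iteration counts, we compete with the best fixed $\omega$ under this bound with $O(\log T)$ regret. For diagonally shifted systems we compete with the instance-optimal policy with $O(\sqrt T)$ regret, and with bounded regret if the diagonal is constant.

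**Remark 1.1.** The corresponding rates of Khodak et al. are $T^{2/3}$ and $T^{3/4}$, against a different cost bound. Theirs uses each instance's own $\tau$ and can be smaller than ours by a factor of about two. Section 3.1 gives the precise comparison.

### 1.2 Technical and theoretical contributions

1. We show that consistent ordering makes the SOR matrix a Möbius function of a matrix with numerical radius at most one in the energy inner product. The inequalities of Berger (1965) and Drury (2008) then apply, and they turn out to lose nothing.
2. We solve SOR in closed form on the extremal matrix. The same matrix gives a lower bound for adaptive and Krylov-accelerated methods.
3. We reduce learning from iteration counts to full-information online learning, with no exploration, by completing each count to a whole loss function lying below the unknown cost bound.

### 1.3 Related work and comparisons

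Appendix A covers earlier norm computations for SOR, the operator theory we rely on, and work on solver tuning. All proofs are in Appendices B–D.

## 2 Finite-time analysis of SOR

We first fix notation, then state the exact worst case and the minimax result. We end with the effect of the ordering.

### 2.1 Setup

Let $A=D+L+L^T\in\mathbb R^{n\times n}$ be positive-definite, with $D$ diagonal and $L$ strictly lower triangular. It is *consistently ordered* if the eigenvalues of $D^{-1}(\zeta L+\zeta^{-1}L^T)$ do not depend on $\zeta\in\mathbb C\setminus\{0\}$. Its *Jacobi radius* $\rho(I-D^{-1}A)$ is then less than one. For $\beta\in(0,1)$, let $\mathcal A_\beta$ be the set of such matrices, of all dimensions, with Jacobi radius at most $\beta$.

Given $\omega\in(0,2)$, SOR starts at $x_0=0$ and iterates
$$x_{k+1}=x_k+W_\omega^{-1}(b-Ax_k),\qquad W_\omega=D/\omega+L.$$
Each sweep multiplies the error by $M_\omega=I-W_\omega^{-1}A$ and the residual by $C_\omega=AM_\omega A^{-1}$. We write $\|x\|_A=\|A^{1/2}x\|_2$, use the same symbol for the induced matrix norm, and let $\kappa(A)$ be the condition number. The norms $\|C_\omega^k\|_2$ and $\|M_\omega^k\|_A$ are within a factor $\sqrt{\kappa(A)}$ of each other.

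Define
$$r_*=\frac{\beta}{1+\sqrt{1-\beta^2}},\qquad \omega^*(\beta)=\frac2{1+\sqrt{1-\beta^2}}=1+r_*^2 .$$
Young's theorem states that if the Jacobi radius equals $\beta$, then, with $p=\omega\beta/2$,
$$\rho(M_\omega)=\begin{cases}\left(p+\sqrt{p^2-\omega+1}\right)^2,&\omega\le\omega^*(\beta),\\ \omega-1,&\omega\ge\omega^*(\beta).\end{cases}\tag{1}$$
In particular, $\rho(M_{\omega^*(\beta)})=r_*^2$ throughout $\mathcal A_\beta$.

### 2.2 The exact worst case

For $q\in[0,1)$ let
$$G(q)=q\left(1-q^2+\sqrt{1-q^2+q^4}\right),$$
so that $q\le G(q)\le2q$. For $d\ge1$ define the $(d+1)\times(d+1)$ matrix
$$P_d(\beta)=\begin{pmatrix}1&-\beta\\-\beta&2&-\beta\\&\ddots&\ddots&\ddots\\&&-\beta&2&-\beta\\&&&-\beta&1\end{pmatrix}.$$
It lies in $\mathcal A_\beta$ and has Jacobi radius exactly $\beta$. It arises from an implicit time step for the one-dimensional heat equation with insulated ends.

**Theorem 2.1.** *For every positive-definite, consistently ordered $A$, every $\omega\in(0,2)$ and every $k\ge1$,*
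$$\|M_\omega^k\|_A\le G\left(\rho(M_\omega)^{k/2}\right).$$
*Equality holds for $A=P_k(\beta)$ and $\omega=\omega^*(\beta)$. Consequently, for all $\beta\in(0,1)$,*
$$\max_{A\in\mathcal A_\beta}\|M_{\omega^*(\beta)}^k\|_A=G(r_*^k).$$

Thus the rate that holds uniformly in the dimension is $\sqrt\rho$, and the worst case needs about twice as many sweeps as the spectral radius predicts. Iterating a one-sweep estimate cannot give this result, since $G(r_*)\ge\beta$ is no better than the Jacobi rate.

The theorem also identifies the best constant in the near-asymptotic assumption.

**Corollary 2.1.** *For all $A,\omega,k$ as in Theorem 2.1, with $\rho=\rho(M_\omega)$,*
$$\|C_\omega^k\|_2\le2\sqrt{\kappa(A)}\,\left(\rho+\tfrac12(1-\rho)\right)^k.$$
*This fails if $\frac12$ is replaced by a smaller constant, even if the prefactor is replaced by any nondecreasing function of $\kappa(A)$.*

### 2.3 The best use of $k$ sweeps

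One might hope to recover the lost factor of two by varying $\omega$ or by Krylov acceleration. To test this, define a *$k$-sweep method* as follows. It keeps a subspace, initially $\{0\}$. In each of $k$ steps it picks a vector in the subspace, applies one forward relaxation sweep for $Ax=b$, and adjoins the result. It then outputs any vector $\hat x$ in the subspace.

The relaxation parameters may be any real numbers and may differ between unknowns and sweeps. All choices may depend on $A$ and $b$. The class includes semi-iterative methods and GMRES preconditioned by $W_\omega$.

**Theorem 2.2.** *For all $\beta\in(0,1)$ and $k\ge1$,*
$$\min_{k\text{-sweep methods}}\ \sup_{A\in\mathcal A_\beta,\ b\ne0}\frac{\|\hat x-A^{-1}b\|_A}{\|A^{-1}b\|_A}=\frac{2r_*^k}{1+r_*^{2k}}.$$
*The minimum is attained by running SOR with $\omega=\omega^*(\beta)$ and returning*
$$\hat x=\frac{x_k}{1+(\omega-1)^k}.$$

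The minimax value is exactly the classical Chebyshev bound for $k$ steps of conjugate gradient at condition number $(1+\beta)/(1-\beta)$. Young's constant parameter was derived from an asymptotic criterion, yet after one rescaling it is optimal at every finite horizon.

### 2.4 When the asymptotic regime begins

Say that $A$ has *depth at most $d$* if its unknowns can be given levels $\ell(i)\in\{0,\dots,d\}$ such that $\ell(j)=\ell(i)+1$ whenever $i<j$ and $A_{ij}\neq0$. Such matrices are consistently ordered. Red-black orderings have depth one, and the natural ordering of an $N\times N$ grid has depth $2N-2$.

**Theorem 2.3.** *Let $G_{k,d}$ be the supremum of $\|M_{\omega^*(\beta)}^k\|_A$ over $A\in\mathcal A_\beta$ of depth at most $d$, where $k,d\ge1$, and let $\sigma_*=\sqrt{1-\beta^2}$. If $k\le d$ then $G_{k,d}=G(r_*^k)$. If $k\ge d$ then*
$$2\sigma_*\lfloor k/d\rfloor\, r_*^{2k-d}\le G_{k,d}\le(1+4k\sigma_*)\,r_*^{2k-d}.$$

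Up to these prefactors, the worst case gains a factor $r_*$ in each of the first $d$ sweeps and Young's factor $r_*^2$ in each later one.

## 3 Learning the relaxation parameter

We now receive systems $(A_t,b_t)$ for $t=1,\dots,T$. We choose $\omega_t$ and observe only $\mathrm{SOR}_t(\omega_t)$, the first $k$ with $\|b_t-A_tx_k\|_2\le\varepsilon\|b_t\|_2$, where $\varepsilon<1/2$. We assume known bounds $\kappa(A_t)\le\kappa_{\max}$ and $A_t\in\mathcal A_{\beta_{\max}}$, with $\beta_{\max}>3/5$. The systems may depend arbitrarily on our choices.

### 3.1 A worst-case surrogate

Set $\Lambda=\log(2\sqrt{\kappa_{\max}}/\varepsilon)$ and $\sigma=2/\omega-1$, and define
$$\chi(\omega,\beta)=\max\left\{\frac\sigma{1-\beta},\frac{1+\beta}\sigma\right\},\quad r(\omega,\beta)=\frac{\chi-1}{\chi+1},\quad V(\omega,\beta)=1+\frac\Lambda{\log(1/r(\omega,\beta))}.$$
These functions increase with $\beta$. They decrease as $\omega$ approaches $\omega^*(\beta)$ from either side, and $r(\omega^*(\beta),\beta)=r_*$.

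**Lemma 3.1.** *Let $\beta\in(0,1)$.*

1. *If $A\in\mathcal A_\beta$ then $\|M_\omega^k\|_A\le2r(\omega,\beta)^k$. If also $\kappa(A)\le\kappa_{\max}$, then SOR stops within $V(\omega,\beta)$ sweeps for every $b$.*
2. *For every compact $\Omega\subset(0,2)$ there is a single system, with $A\in\mathcal A_\beta$ and $\kappa(A)\le\frac{1+\beta}{1-\beta}$, on which SOR needs more than $\log\frac1{2\varepsilon}\big/\log\frac1{r(\omega,\beta)}$ sweeps for every $\omega\in\Omega$.*

At high precision, $V$ is therefore essentially the cost function of an actual system.

Let $\beta_t$ be the larger of $3/5$ and the Jacobi radius of $A_t$, and put $V_t=V(\cdot,\beta_t)$. The floor at $3/5$ affects only matrices whose diagonally scaled condition number is below four.

For comparison, the surrogate of Khodak et al. is
$$U_t=1+\frac{\log(1/\varepsilon)}{-\log(\rho+\tau_t(1-\rho))}.$$
Lemma B.3 shows that $r\le\sqrt\rho$. Hence, when the floor is inactive,
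$$V_t-1\le\frac{2\Lambda}{\log(1/\varepsilon)}(U_t-1),$$
and the factor $2$ can be dropped if $\tau_t\ge1/2$.

### 3.2 Competing with the best fixed $\omega$

A long solve proves that $\beta_t$ is large. Define
$$\hat\beta_t=\min\{\beta\ge3/5:\ V(\omega_t,\beta)\ge\mathrm{SOR}_t(\omega_t)\}.$$
By Lemma 3.1,
$$\hat\beta_t\le\beta_t\qquad\text{and}\qquad\mathrm{SOR}_t(\omega_t)\le V(\omega_t,\hat\beta_t).\tag{2}$$
The known function $V(\cdot,\hat\beta_t)$ thus lies above our cost at the parameter we played, and below $V_t$ everywhere. We pass it to the exponentially weighted method of Hazan, Agarwal and Kale (2007), in the variable $\theta=\log\sigma$.

> **Algorithm 1: Tuning SOR from certified bounds.**
>
> Let $\Theta=\left[\frac12\log(1-\beta_{\max}^2),\ \log\frac45\right]$, $\ \omega(\theta)=\frac2{1+e^\theta}$, and $K=\frac{\Lambda}{2(1-\beta_{\max})}$. For $t=1,\dots,T$:
>
> 1. Let $\theta_t$ be the mean of the density on $\Theta$ proportional to $\exp\left(-\frac1{2K}\sum_{s<t}V(\omega(\theta),\hat\beta_s)\right)$.
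> 2. Run SOR with $\omega_t=\omega(\theta_t)$ and compute $\hat\beta_t$ from the iteration count.

**Theorem 3.1.** *On every sequence, Algorithm 1 satisfies*
$$\sum_{t=1}^T\mathrm{SOR}_t(\omega_t)\le2K\big(1+\log(T+1)\big)+\min_{\omega\in(0,2)}\sum_{t=1}^TV_t(\omega).$$

Here $K$ is roughly the cost of one Gauss–Seidel solve on the hardest allowed matrix, so the total price of learning is $O(\log T)$ such solves. For $\beta_{\max}=0.9$, the average excess is below $\Lambda$ once $T\ge50$. The corresponding example of Khodak et al. takes about 73,000 instances to reach an average excess of $\log(1/\varepsilon)$ over their surrogate.

### 3.3 Diagonally shifted systems

Suppose now that $A_t=A+c_tI$, where $c_t\in[c_{\min},c_{\max}]$ is revealed before the solve, and that $A+c_{\min}I\succeq\mu I$ for a known $\mu>0$. We can then play Young's parameter for the largest bound $\hat\beta_s$ certified at a nearby shift.

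**Theorem 3.2.** *Let $R=\frac12\log\frac1{1-\beta_{\max}^2}$ and $S=\log\left(1+\frac{c_{\max}-c_{\min}}\mu\right)$. There is a deterministic algorithm with*
$$\sum_{t=1}^T\mathrm{SOR}_t(\omega_t)\le\tfrac54K(R+S)\lceil\sqrt T\rceil+\sum_{t=1}^T\min_{\omega\in(0,2)}V_t(\omega).$$
*If the diagonal of $A$ is a known multiple of the identity and $A+c_{\min}I\in\mathcal A_{\beta_{\max}}$, the first term can be replaced by $\frac54KR$.*

The second case includes the five-point heat equation with time-varying diffusivity.

## 4 Conclusion and limitations

We have found the exact worst case of $k$ SOR sweeps in terms of the spectral radius, an extremal matrix, and the minimax method. These results replace the near-asymptotic assumption by a theorem and give a surrogate that can be learned with logarithmic regret.

For a prescribed pair $(\omega,\beta)$ with $\omega\ne\omega^*(\beta)$, we determine the worst-case rate but not the exact constant. The same holds for depth $d<k$. Theorem 2.2 concerns forward sweeps in the given ordering, so it does not cover reordering or symmetric sweeps. Our regret bounds compare with a worst-case cost rather than the realized one, and we do not claim that their dependence on $T$ is optimal.

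## A Related work and comparisons

**Norms of SOR.** The closest results concern the red-black ordering, where the iteration splits into $2\times2$ blocks (Golub, 1959; Young, 1971, Chapter 7; Kincaid, 1972; Hadjidimos and Stratis, 2007). There, at $\omega^*$,
$$\|M^k\|_A=\rho^k\left(c+\sqrt{1+c^2}\right),\qquad c=k\left(\rho^{-1/2}-\rho^{1/2}\right).$$
Theorem 2.1 says that the maximum over all consistent orderings has the same form, with $c=\rho^{-k/2}-\rho^{k/2}$.

General energy estimates bound one sweep at a time (Hackbusch, 2016; Oswald and Zhou, 2015). They give the square-root speedup only under a further condition on $L$, such as $\rho(D^{-1}LD^{-1}L^T)\le1/4$. Yu and Diakonikolas (2026) give tight bounds for the related cyclic Kaczmarz method.

It is known that Toeplitz examples initially follow their symbol rather than their spectrum (Chan and Elman, 1989; Trefethen and Embree, 2005). The second part of Lemma 3.1 is a calculation of that kind. Our closed-form solution uses the view of SOR as a damped wave equation (Garabedian, 1956; LeVeque and Trefethen, 1988). The rescheduling in Theorem 2.3 follows Adams and Jordan (1986), and the support argument in Theorem 2.2 is standard in oracle lower bounds (Nesterov, 2004).

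**Numerical ranges.** Eiermann (1993) applied fields of values to iterative methods, including SOR. The two operator inequalities we need are due to Berger (1965) and Drury (2008), and we include their proofs only for completeness. Their extremal operators were studied by Crabb (1971) and Gau and Wu (2009). After diagonal scaling, the strictly lower part of $P_k(\beta)$ is a multiple of Crabb's weighted shift. Our contribution is the reduction of SOR to these inequalities and the proof that it is exact.

**Tuning.** The learning problem is that of Khodak et al. (2024). Later work applies bandit methods to other preconditioners (Khodak et al., 2025; He et al., 2026). Raising an estimate of $\beta$ when convergence is slow is the principle of classical adaptive SOR (Hageman and Young, 1981). Lemma 3.1 makes such an estimate a guaranteed lower bound after finitely many sweeps.

## B Upper bounds

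### B.1 A bound for general splittings

**Lemma B.1 (Berger).** *Suppose $|x^*Zx|\le1$ for all complex unit vectors $x$. If $f$ is holomorphic near the closed unit disc and $|f|\le1$ on it, then $\|f(Z)+f(0)I\|_2\le2$.*

*Proof.* By scaling $Z$ and taking a limit, we may assume $|x^*Zx|<1$. For $|\zeta|=1$ put $Y_\zeta=(I-\bar\zeta Z)^{-1}$. Then
$$Q_\zeta:=Y_\zeta+Y_\zeta^*=Y_\zeta\,(2I-\bar\zeta Z-\zeta Z^*)\,Y_\zeta^*\succeq0.$$
Expanding $Y_\zeta$ in a geometric series shows that $Q_\zeta$ has mean $2I$ over the circle, and that $f(\zeta)Q_\zeta$ has mean $f(Z)+f(0)I$. For unit vectors $x,y$ we have $|y^*Q_\zeta x|\le\frac12(x^*Q_\zeta x+y^*Q_\zeta y)$. Averaging gives the claim. ∎

**Lemma B.2.** *Let $A\succ0$ and $r\in(0,1)$. Suppose $W$ is invertible and*
$$|x^*(W-A)x|\le r\,|x^*Wx|\quad\text{for all }x\in\mathbb C^n.\tag{3}$$
*Then $M=I-W^{-1}A$ satisfies, for all $k\ge1$,*
$$\|M^k+r^{2k}I\|_A\le2r^k\qquad\text{and}\qquad\|M^k\|_A\le G(r^k).$$

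*Proof.* Let $X=A^{-1/2}WA^{-1/2}$. By (3), for each unit $x$ the number $\xi=x^*Xx$ satisfies $|\xi-1|\le r|\xi|$. Squaring shows that this is equivalent to $|1-(1-r^2)\xi|\le r$. Hence Lemma B.1 applies to $Z=(I-(1-r^2)X)/r$. Moreover,
$$A^{1/2}MA^{-1/2}=I-X^{-1}=r(rI-Z)(I-rZ)^{-1}.$$
Put $q=r^k$, $f(z)=\left(\frac{r-z}{1-rz}\right)^k$ and $F=f(Z)$. Then $|f|\le1$ on the disc, $f(0)=q$, and $A^{1/2}M^kA^{-1/2}=qF$. Lemma B.1 gives the first inequality.

The second is Drury's bound $\|F\|_2\le\nu$, where $\nu=G(q)/q\ge1$. To prove it, note that $\nu$ solves $q^2(2\nu-1)=\nu(2-\nu)$. The function $g=(\nu f+q)/(\nu+qf)$ is bounded by one on the disc, and the equation for $\nu$ gives
$$g(0)=\frac{q(\nu+1)}{\nu+q^2}=\frac{q(2\nu-1)}\nu,\qquad q\,g(0)=2-\nu.$$
Therefore
$$g(Z)+g(0)I=2(F+q\nu I)(\nu I+qF)^{-1}.$$
Lemma B.1 now yields $\|Fx+q\nu x\|_2\le\|\nu x+qFx\|_2$ for all $x$. On squaring, the cross terms cancel and leave $(1-q^2)\|Fx\|_2^2\le(1-q^2)\nu^2\|x\|_2^2$. ∎

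### B.2 Consistently ordered matrices

**Lemma B.3.** *If $A\in\mathcal A_\beta$, then (3) holds for $W=W_\omega$ and $r=r(\omega,\beta)$. If the Jacobi radius equals $\beta$, then $r(\omega,\beta)\le\sqrt{\rho(M_\omega)}$.*

*Proof.* For $|\zeta|=1$, the matrix $D^{-1/2}(\zeta L+\bar\zeta L^T)D^{-1/2}$ is Hermitian. By consistent ordering its eigenvalues lie in $[-\beta,\beta]$. Thus for $x\neq0$ the number $z=2x^*Lx/x^*Dx$ satisfies $\operatorname{Re}(\zeta z)\le\beta$ for all such $\zeta$, and so $|z|\le\beta$. Since $2/\omega=1+\sigma$,
$$\frac{|x^*(W_\omega-A)x|}{|x^*W_\omega x|}=\frac{|\sigma-1-\bar z|}{|\sigma+1+z|}=\left|\frac{\sigma-1-z}{\sigma+1+z}\right|.$$
This Möbius map sends $|z|\le\beta$ to a disc centered on the real axis. Its modulus is therefore largest at $z=\beta$ or $z=-\beta$, and the larger of those two values is $r(\omega,\beta)$.

For the second claim let $s=\sqrt{\rho(M_\omega)}$ and $p=\omega\beta/2$, and use (1).

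- If $\omega\ge\omega^*$, then $s^2=\omega-1$ and $p\le s$. Hence
$$r=\frac{s^2+p}{1+p}\le\frac{s^2+s}{1+s}=s.$$
- If $\omega\le\omega^*$, then $r=\frac{1-\omega+p}{1-p}$, while $1-\omega=s^2-2ps$ and $p\le s<1$. Hence
$$(1-p)(s-r)=(s-p)(1-s)\ge0.\qquad∎$$

**Upper bound in Theorem 2.1.** If the Jacobi radius is zero, then $M_\omega=(1-\omega)I$ and the claim is immediate. Otherwise Lemma B.3 shows that (3) holds with $r=\sqrt{\rho(M_\omega)}$, and Lemma B.2 applies. ∎

**Upper bound in Theorem 2.2.** Let $x^\star=A^{-1}b$ and $q=r_*^k$. Since $x^\star-x_k=M_\omega^kx^\star$ and $(\omega-1)^k=q^2$,
$$x^\star-\hat x=\frac{(M_\omega^k+q^2I)\,x^\star}{1+q^2}.$$
Apply the first inequality of Lemma B.2 with $r=r_*$. ∎

## C Lower bounds and depth

Throughout this appendix $r=r_*$, $\omega=1+r^2$ and $M=M_\omega$. Thus $\omega\beta=2r$ and $\sigma_*=\frac{1-r^2}{1+r^2}$. We index $P_d(\beta)$ by $0,\dots,d$ and write $e_0,\dots,e_d$ for the standard basis.

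### C.1 Solving SOR on the path

Let $A=P_d(\beta)$, and write the $\ell$th entry of the error after $j$ sweeps as $r^{2j+\ell}y_\ell^j$. The SOR updates become
$$y_0^{j+1}+y_0^j=2y_1^j,\qquad y_d^{j+1}+y_d^j=2y_{d-1}^{j+1},$$
$$y_\ell^{j+1}+y_\ell^j=y_{\ell-1}^{j+1}+y_{\ell+1}^j\qquad(0<\ell<d).$$
Define $\phi(\ell)=y_\ell^0-y_0^0/2$ for $0\le\ell\le d$, and extend it by $\phi(j+d)=\phi(j)+y_d^0-y_0^0$. Substitution shows that
$$y_\ell^j=\phi(j+\ell)+\phi(j)\tag{4}$$
satisfies the initial condition and all three equations. In particular, $y_\ell^d=y_\ell^0+2(y_d^0-y_0^0)$. With $q=r^d$, this says
$$M^d=q^2(I+2uw^T),\qquad u=(r^\ell)_{\ell=0}^d,\quad w=q^{-1}e_d-e_0.\tag{5}$$
Finally, let $v=(r^{-\ell})_{\ell=0}^d$. Using $\beta(r+1/r)=2$, we compute
$$Au=\sigma_*(e_0-qe_d),\qquad Av=\sigma_*w.\tag{6}$$

### C.2 Equality in Theorem 2.1 and proof of Corollary 2.1

Take $d=k$. By (6),
$$\|u\|_A^2=\sigma_*(1-q^2),\qquad w^TA^{-1}w=\frac{w^Tv}{\sigma_*}=\frac{q^{-2}-1}{\sigma_*}.$$
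Hence $\|uw^T\|_A=c$, where $c=(1-q^2)/q$. Also $w^Tu=0$. In a suitable $A$-orthonormal basis, $I+2uw^T$ is therefore the direct sum of an identity matrix and $\begin{pmatrix}1&2c\\0&1\end{pmatrix}$. By (5),
$$\|M^k\|_A=q^2\left(c+\sqrt{1+c^2}\right)=G(q).\qquad∎$$

The inequality in Corollary 2.1 follows from Theorem 2.1, $G(q)\le2q$ and $\sqrt\rho\le(1+\rho)/2$.

For its sharpness, fix $0\le\tau<1/2$ and choose $\beta$ so that $r/(1+r)>\tau$. With $\rho=r^2$, this means $r>\rho+\tau(1-\rho)$. The matrices $P_k(\beta)$ all have condition number at most $\bar\kappa=2\frac{1+\beta}{1-\beta}$, and they satisfy $\|C_\omega^k\|_2\ge r^k/\sqrt{\bar\kappa}$. Letting $k\to\infty$ rules out any fixed prefactor. ∎

### C.3 Lower bound in Theorem 2.2

Take $A=P_k(\beta)$ and $b=e_k$. A forward sweep from zero changes only the last coordinate. A later sweep can extend the support of a vector by at most one coordinate to the left, whatever its parameters. After $k$ sweeps, every vector in the method's subspace therefore vanishes at coordinate $0$.

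Let $x^\star=A^{-1}e_k$. By Cauchy–Schwarz,
$$|x^\star_0|=|e_0^T(x^\star-\hat x)|\le\sqrt{(A^{-1})_{00}}\ \|x^\star-\hat x\|_A.$$
Reflection symmetry gives $(A^{-1})_{00}=(A^{-1})_{kk}=x_k^\star=\|x^\star\|_A^2$. The relative error is thus at least $x_0^\star/x_k^\star$. By (6), $x^\star$ is a positive multiple of $u+v$, so this ratio equals $2/(r^k+r^{-k})$. ∎

### C.4 Proof of Theorem 2.3

The case $k\le d$ follows from Theorem 2.1, because $P_k(\beta)$ has depth $k$. Assume from now on that $k\ge d$.

*Lower bound.* On $P_d(\beta)$ take $y^0=e_d$, so the initial error has energy norm $r^d$. Then $\phi(j)=\lfloor j/d\rfloor$, and by (4) the error at coordinate $0$ after $k$ sweeps is $2\lfloor k/d\rfloor r^{2k}$. The bound follows because
$$\|x\|_A^2=\sum_{\ell<d}\left(x_\ell^2+x_{\ell+1}^2-2\beta x_\ell x_{\ell+1}\right)\ge\sigma_*^2x_0^2.$$

*Upper bound.* Rescale so that $D=I$, and put $B=I-A$. Relaxing one unknown does not increase the energy norm, and relaxations of uncoupled unknowns commute.

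Assign the time $2j+\ell(i)$ to the $j$th relaxation of unknown $i$, for $1\le j\le k$. Sorting by time preserves the order of all relaxations of coupled unknowns, so it leaves $M^k$ unchanged. At each time $d+1,\dots,2k+1$, every unknown whose level has the parity of that time is relaxed. Hence $\|M^k\|_A$ is at most the norm of $m=2k-d+1$ alternating red-black half-sweeps.

Split the error as $a+a'$, where $a'$ is the part on the color to be relaxed next. A half-sweep maps $(a,a')$ to $(\omega Ba-r^2a',\,a)$, and the squared energy norm is $\|a\|_2^2+\|a'\|_2^2-2a^TBa'$. Extend the map and the norm to all of $\mathbb R^n\times\mathbb R^n$ and diagonalize $B$. For each eigenvalue $\lambda\in[-\beta,\beta]$ we obtain the matrix
$$rY=\begin{pmatrix}\omega\lambda&-r^2\\1&0\end{pmatrix},$$
acting on $\mathbb R^2$ with squared norm $(1-\lambda^2)a^2+(a'-\lambda a)^2$. It is a contraction, since it multiplies $a'-\lambda a$ by $-r^2$ and then swaps the coordinates, which is an isometry.

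We have $\det Y=1$ and $|\operatorname{tr}Y|\le2$. By Cayley–Hamilton, $Y^m=\alpha Y+\alpha'I$, where $\alpha$ is the second-kind Chebyshev polynomial of degree $m-1$ evaluated at $\operatorname{tr}Y/2$. Thus $|\alpha|\le m$.

In an orthonormal basis, the two singular values of a real $2\times2$ matrix $N$ with positive determinant differ by
$$\sqrt{(N_{11}-N_{22})^2+(N_{12}+N_{21})^2}.$$
This expression is a seminorm that vanishes on $I$. It is at most $1/r-r$ for $Y$, and hence at most $m(1/r-r)$ for $Y^m$. The smaller singular value of $Y^m$ is at most one, so
$$\|M^k\|_A\le r^m\big(1+m(1/r-r)\big)=r^{2k-d}\big(r+m(1-r^2)\big).$$
Using $m\le2k$ and $1-r^2\le2\sigma_*$ completes the proof. ∎

## D Learning proofs

### D.1 Proof of Lemma 3.1

Lemmas B.2 and B.3 give $\|M_\omega^k\|_A\le2r(\omega,\beta)^k$. Therefore $\|C_\omega^k\|_2\le\varepsilon$ as soon as $k\ge\Lambda/\log(1/r(\omega,\beta))$. This proves the first part.

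For the second, let $n$ be even and let $A$ be tridiagonal with unit diagonal and off-diagonal entries $\beta/2$. Then $A\in\mathcal A_\beta$ and its eigenvalues lie in $[1-\beta,1+\beta]$.

The vectors $v_\pm=n^{-1/2}((\pm1)^i)_{i=1}^n$ are orthonormal. Both $L$ and $L^T$ map $v_\pm$ to $\pm\frac\beta2v_\pm+O(n^{-1/2})$, and $\|W_\omega^{-1}\|_2\le2/(1-\beta)$. So, uniformly for $\omega\in\Omega$ and bounded $k$,
$$C_\omega^kv_\pm=\left(\frac{\sigma-(1\pm\beta)}{\sigma+(1\pm\beta)}\right)^kv_\pm+O(n^{-1/2}).$$
For $b=v_++v_-$ this gives $\|C_\omega^kb\|_2\ge r(\omega,\beta)^k-O(n^{-1/2})$. The indices $k$ with $r(\omega,\beta)^k\ge2\varepsilon$ are bounded uniformly over $\Omega$. For large $n$, the residual at all of them exceeds $\sqrt2\,\varepsilon=\varepsilon\|b\|_2$. ∎

### D.2 Regularity of the surrogate

Write $V=1+H(\log\chi)$, where
$$H(y)=\frac\Lambda{u(y)},\qquad u(y)=\log\frac{e^y+1}{e^y-1}.$$
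For $\beta\in[3/5,\beta_{\max}]$ and $\log\sigma\in\Theta$, the value $\log\chi$ lies in
$$J=\left[\log2,\ \log\frac1{1-\beta_{\max}}\right].$$
Indeed, $\chi\ge\sqrt{(1+\beta)/(1-\beta)}\ge2$. The upper limit follows from $1-\beta_{\max}^2\le\sigma\le1$.

**Lemma D.1.** *On $J$ we have $0<H'\le\frac54K$, and $e^{-H/(2K)}$ is concave.*

*Proof.* On $J$ we have $2e^{-y}\le u\le\log3$, and so $H\le K$. Since $u'=-\sinh u$,
$$H'=H\,\frac{\sinh u}u,\qquad \frac{HH''}{(H')^2}=2-u\coth u.$$
Both $\sinh(u)/u$ and $u\coth u$ increase with $u$. At $u=\log3$ they equal $\frac4{3\log3}<\frac54$ and $\frac54\log3<\frac32$. This gives the bound on $H'$. It also gives $H''\ge(H')^2/(2K)$, which is the stated concavity. ∎

### D.3 Proof of Theorem 3.1

In the variable $\theta=\log\sigma$, the function
$$\log\chi=\max\{\theta-\log(1-\beta),\ \log(1+\beta)-\theta\}$$
is convex. By Lemma D.1, $g_t(\theta)=\exp\big(-V(\omega(\theta),\hat\beta_t)/(2K)\big)$ is a decreasing concave function of a convex function. It is therefore concave on $\Theta$.

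We now follow Hazan et al. (2007). Let $Z_t=\int_\Theta\prod_{s\le t}g_s(\theta)\,d\theta$. Jensen's inequality gives $Z_t/Z_{t-1}\le g_t(\theta_t)$.

Fix $\theta^\circ\in\Theta$. On the interval $(T\theta^\circ+\Theta)/(T+1)$, concavity and positivity give $g_t\ge\frac T{T+1}g_t(\theta^\circ)$. Hence
$$\prod_{t=1}^Tg_t(\theta_t)\ge\frac{Z_T}{Z_0}\ge\frac1{e(T+1)}\prod_{t=1}^Tg_t(\theta^\circ).$$
This holds for the realized functions $g_t$, however they depend on $\theta_t$. Taking logarithms and using both parts of (2),
$$\sum_t\mathrm{SOR}_t(\omega_t)\le\sum_tV(\omega_t,\hat\beta_t)\le2K\big(1+\log(T+1)\big)+\sum_tV_t(\omega(\theta^\circ)).$$
Finally, each $V_t$ decreases towards $\omega^*(\beta_t)\in\omega(\Theta)$. The minimum of $\sum_tV_t$ over $(0,2)$ is therefore attained in $\omega(\Theta)$. ∎

### D.4 Proof of Theorem 3.2

Let $\psi(\gamma)=-\frac12\log(1-\gamma^2)$. Suppose that in round $t$ we play $\omega^*(\gamma)$ for some $\gamma\in[3/5,\beta_{\max}]$, and put $\gamma'=\max\{\gamma,\hat\beta_t\}$. By (2), the cost is at most $V(\omega^*(\gamma),\gamma')$. Since $\gamma'\ge\gamma$,
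$$\log\chi(\omega^*(\gamma),\gamma')=\log\frac{\sqrt{1-\gamma^2}}{1-\gamma'}=\operatorname{artanh}\gamma'+\psi(\gamma')-\psi(\gamma).$$
Also $\min_\omega V_t=1+H(\operatorname{artanh}\beta_t)$. Lemma D.1 therefore gives
$$\mathrm{SOR}_t(\omega_t)-\min_\omega V_t\le\tfrac54K\Big[\psi(\gamma')-\psi(\gamma)+(\operatorname{artanh}\gamma'-\operatorname{artanh}\beta_t)_+\Big].\tag{7}$$

*General diagonal.* Let $z_t=\log(1+(c_t-c_{\min})/\mu)\in[0,S]$, and divide $[0,S]$ into $m=\lceil\sqrt T\rceil$ equal bins. Each bin stores a value $\gamma$, initially $3/5$. In round $t$ we play $\omega^*(\gamma)$ for the bin containing $z_t$, and then replace its $\gamma$ by $\gamma'$.

The terms $\psi(\gamma')-\psi(\gamma)$ telescope to at most $R$ in each bin.

For the remaining term, note that the Jacobi spectrum is symmetric about zero. Hence
$$1-\beta_t=\min\left\{\frac25,\ \min_{\|x\|_2=1}\frac{x^TAx+c_t}{x^TDx+c_t}\right\}.$$
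At $c_{\min}$, the numerator and denominator are both at least $\mu$. Between rounds $s$ and $t$ they therefore move in the same direction, each by a factor of at most $e^{|z_s-z_t|}$. It follows that $\left|\log\frac{1-\beta_t}{1-\beta_s}\right|\le|z_s-z_t|$.

By (2), $\gamma'\le\beta_s$ for some round $s\le t$ in the same bin. The derivative of $\operatorname{artanh}\beta$ is at most $1/(1-\beta)$, so the last term in the bracket of (7) is at most $S/m$. Summing (7) gives
$$\tfrac54K\left(mR+\frac{TS}m\right)\le\tfrac54K(R+S)\,m.$$

*Constant diagonal.* Let $D=\delta I$ and $a=\|L+L^T\|_2$, so that the Jacobi radius of $A_t$ is $a/(\delta+c_t)$. Keep one estimate $\hat a$, initially zero, and use
$$\gamma=\max\left\{\frac35,\ \frac{\hat a}{\delta+c_t}\right\}.$$
Whenever $\hat\beta_t>\gamma$, raise $\hat a$ to $\hat\beta_t(\delta+c_t)$.

By (2) we always have $\hat a\le a$ and $\gamma'\le\beta_t$, so the last term in (7) vanishes. When the estimate rises from $\hat a$ to $\hat a'$,
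$$\psi(\gamma')-\psi(\gamma)\le\int_{\hat a}^{\hat a'}\frac{x\,dx}{(\delta+c_t)^2-x^2}\le\int_{\hat a}^{\hat a'}\frac{x\,dx}{(\delta+c_{\min})^2-x^2}.$$
These integrals sum to at most $\psi\big(a/(\delta+c_{\min})\big)\le R$. Summing (7) gives the bound $\frac54KR$. ∎
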